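\documentclass{amsart}
\usepackage{amssymb,tikz}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{defi}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\Am}{\mathcal A_{\max}}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\title[Boundary control behind a Kelvin-Voigt layer]{Sharp limits of boundary control for an elastic-viscoelastic string with interior Kelvin-Voigt damping and boundary time delay}
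\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wave equation; Kelvin-Voigt damping; Time delay; Boundary control; Optimal decay rate.}
\subjclass{35L05; 35B35; 93B05; 93D15}

\begin{document}

\begin{abstract}
We consider a string made of an elastic piece, a Kelvin-Voigt piece and a second elastic piece, each with constant coefficients. One end is fixed. The other carries a velocity feedback with a delayed term whose gain is smaller in modulus than the undelayed one. Ghader, Nasser and Wehbe proved, under a further condition on the gains, that the energy is $O(t^{-4})$ for data in the domain of the generator. We determine how much can be gained by acting differently at that end. First, no boundary law, linear or not, and no open-loop control yields a common decay rate $r(t)=o(t^{-4})$ for these data. Second, we find the exact asymptotics as $T\to\infty$, uniformly in $M\ge0$, of the worst-case energy left at time $T$ by the best additional boundary control of $L^2$ norm at most $M$. Up to $M=e^{\gamma T}$, with an explicit $\gamma$, the control does not even improve the leading constant in front of $T^{-4}$. Past this sharp threshold the energy has order $(\log M)^{-4}$, until it reaches an explicit exponentially small floor for doubly exponential $M$.
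\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Kelvin-Voigt material is very stiff at high frequencies. A piece of it inserted in an elastic string therefore reflects fast waves much more than it absorbs them. It also shields the part of the string on one side from a controller placed on the other side. We measure this second effect for the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
U_{tt}-\left[\kappa U_x+\delta_1\chi\, U_{xt}\right]_x=0, & (x,t)\in(0,L)\times(0,\infty),\\[1mm]
U(0,t)=0, & t>0,\\[1mm]
U_x(L,t)=-\delta_3U_t(L,t)-\delta_2U_t(L,t-\tau)+h(t), & t>0,\\[1mm]
(U,U_t)(x,0)=(U_0,U_1)(x), & x\in(0,L),\\[1mm]
U_t(L,t)=f_0(t), & t\in(-\tau,0).
\end{array}\right.
\end{equation}
Here $0<\alpha<\beta<L$, the function $\chi$ is the indicator of $(\alpha,\beta)$, and $\kappa$ takes the positive values $\kappa_1,\kappa_2,\kappa_3$ on $(0,\alpha)$, $(\alpha,\beta)$, $(\beta,L)$ (see Figure \ref{fig}). The constants $\delta_1,\delta_3,\tau$ are positive and $\delta_2$ is real. The function $h$ is a control.

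\begin{figure}[h]
\begin{tikzpicture}
\fill[blue!15] (-1.6,0) rectangle (1.6,0.7);
\draw[thick] (-4.5,0) rectangle (4.5,0.7);
\draw (-1.6,0)--(-1.6,0.7) (1.6,0)--(1.6,0.7);
\draw[ultra thick] (-4.5,-0.1)--(-4.5,0.9);
\node at (-3,0.35) {\small elastic};
\node at (0,0.35) {\small Kelvin-Voigt};
\node at (3,0.35) {\small elastic};
\node at (-4.5,-0.35) {$0$};\node at (-1.6,-0.35) {$\alpha$};
\node at (1.6,-0.35) {$\beta$};\node at (4.5,-0.35) {$L$};
\draw[<-,thick] (4.6,0.35)--(5.3,0.35) node[right] {\small feedback and $h$};
\end{tikzpicture}
\caption{The layer $(\alpha,\beta)$ lies between the piece $(0,\alpha)$ and the controller}\label{fig}
\end{figure}

In 1998, Chen, Liu and Liu \cite{CLL} and Liu and Liu \cite{LL} found that a string with a discontinuous local Kelvin-Voigt damping is not exponentially stable. In 2014, Alves {\it et al.} \cite{A1} obtained the optimal rate $t^{-2}$ for the norm, that is, $t^{-4}$ for the energy (see also \cite{GNW2}). In the same year, Alves {\it et al.} \cite{A2} treated a bar with an elastic, a viscoelastic and a frictional component. They proved that this rate is still optimal when the viscoelastic component is in the middle. In 2020, Ghader, Nasser and Wehbe \cite{GNW} studied System \eqref{sys} with $h=0$ and $0<\kappa_3^2\delta_2^2<2\kappa_3\delta_3-1$. For data in the domain of the generator $\A$ they proved
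\begin{equation}\label{GNWrate}
E(t)\le C\,t^{-4}\,\|\U_0\|_{D(\A)}^2,
\end{equation}
and they showed that the same feedback gives exponential decay when $\alpha=0$ (Theorems 2.7 and 2.14 in \cite{GNW}).

On the control side, the closest work is that of Zhang and Zuazua \cite{ZZ} in 2004, on a wave equation and a heat equation joined at a point. When the control acts at the heat end, the null controllable data are described by exponential weights on their hyperbolic Fourier coefficients. Recent results for cascades and for degenerate couplings are in \cite{DLM,LPT,Deg}. In 2007, Rosier and Rouchon \cite{RR} showed that a finite accumulation point of the spectrum obstructs the boundary controllability of a fully viscoelastic string. Both obstructions are present in System \eqref{sys}.

The optimality results above concern one fixed linear dissipation, and the controllability results concern a fixed time. To our knowledge, it has not been determined how far \eqref{GNWrate} can be improved by an arbitrary action at $x=L$. We answer this question in two ways.

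First, for each $r(t)=o(t^{-4})$ there is one initial datum in $D(\A)$ for which $E(t)=O(r(t))$ fails whatever is done to the right of $\beta$ (see Theorem \ref{T-barrier}). No linearity, dissipativity or bound on the size of the action is assumed.

Second, we give the controller a deadline $T$ and a budget $M$, and consider
\begin{equation}\label{value}
\mathcal E(T,M)=\sup_{\U_0\in D(\A),\ \|\A\U_0\|\le1}\ \ \inf_{\|h\|_{L^2(0,T)}\le M}E(T).
\end{equation}
Put
\begin{equation}\label{const}
a=\frac{\kappa_1}{\alpha\sqrt{2\delta_1}},\qquad b=\frac{\beta-\alpha}{\sqrt{2\delta_1}},\qquad \gamma=\frac{ab}2=\frac{\kappa_1(\beta-\alpha)}{4\alpha\delta_1},\qquad \sigma=\frac{\kappa_2}{\delta_1},
\end{equation}
and $\mathcal M=\log(1+M)$. We work under the dissipativity hypothesis (H) of Section \ref{S2}. It contains that of \cite{GNW} and, with a suitable weight in the energy, covers all $|\delta_2|<\delta_3$. We prove that, as $T\to\infty$ and uniformly in $M\geq0$,
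\begin{equation}\label{regimes}
\mathcal E(T,M)\sim
\begin{cases}
\dfrac{32\,\delta_1^2\,\alpha^4}{e^4\,\kappa_1^4}\;T^{-4}&\text{if }\mathcal M\le\gamma T,\\[3mm]
\dfrac{b^4}{2\mathcal M^4}\;e^{-4\gamma T/\mathcal M}&\text{if }\gamma T\le\mathcal M\le b\sqrt\sigma\,e^{\sigma T/2},\\[3mm]
\dfrac1{2\sigma^2}\;e^{-2\sigma T}&\text{if }\mathcal M\ge b\sqrt\sigma\,e^{\sigma T/2}
\end{cases}
\end{equation}
(see Theorem \ref{T-main}). The case $M=0$ gives the best asymptotic constant in \eqref{GNWrate} for the norm $\|\A\U_0\|$. Controls of size $e^{\gamma T}$ do not lower this constant. Controls of size $e^{x\gamma T}$ with $x>1$ multiply it by $x^{-4}e^{4-4/x}<1$. A better order than $T^{-4}$ needs superexponential controls. None of $\delta_2,\delta_3,\tau,\kappa_3,L$ appears in \eqref{regimes}.

The mechanism is the following. A mode of frequency $s^2$ trapped in $(0,\alpha)$ decays like $e^{-at/s}$, and the layer attenuates any action on it by a factor $e^{-bs}$. The modes that dominate at time $T$ have $s\approx aT/2$, so they cost $e^{\gamma T}$ to reach. The floor comes from strains that oscillate rapidly in space inside the layer, and which relax like $e^{-\sigma t}$. For the upper bound we must remove all the affordable modes with a huge control, while leaving less than the floor behind. We start from the Gevrey cut-off and the Cauchy problem in $x$ used in the flatness method \cite{LMR,MRR}. Here that Cauchy problem has an essential singularity at the Laplace variable $\lambda=-\sigma$, and we make its contribution negligible.

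Section \ref{S2} contains the well-posedness of System \eqref{sys} and the description of the trapped modes. The lower bounds are proved in Section \ref{S3}. In Section \ref{S4} we construct controls that attain them. The classical theorems we use are stated in Appendix \ref{App}.

\section{Wave equation with local Kelvin-Voigt damping, boundary delay feedback and boundary control}\label{S2}

Following Nicaise and Pignotti \cite{NP}, we set $\eta(\rho,t)=U_t(L,t-\rho\tau)$ and give the delay term a weight $\xi>0$ in the energy:
\[
E(t)=\frac12\int_0^L\left(|U_t|^2+\kappa|U_x|^2\right)dx+\frac{\xi\tau}2\int_0^1|\eta|^2\,d\rho .
\]
In addition to the conditions listed after \eqref{sys}, we assume
\begin{equation}\tag{H}
\kappa_3^2\delta_2^2<\xi\,(2\kappa_3\delta_3-\xi).
\end{equation}
For $\xi=1$ these are the energy and the hypothesis of \cite{GNW}, with $\delta_2=0$ allowed. Hypothesis (H) implies $|\delta_2|<\delta_3$, and is equivalent to it for $\xi=\kappa_3\delta_3$. We write $\ell=\beta-\alpha$, $c_1=\sqrt{\kappa_1}$ and $c_3=\sqrt{\kappa_3}$. The letters $C,c$ denote positive constants that may depend on the coefficients.

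\subsection{Well-posedness of the controlled problem}

Since $U(0,t)=0$, the strain $p=U_x$ determines $U$. We use the state $\U=(p,v,\eta)$, with $v=U_t$, in the complex Hilbert space
\[
\HH=L^2(0,L)\times L^2(0,L)\times L^2(0,1),\qquad
\|\U\|^2=\int_0^L\left(\kappa|p|^2+|v|^2\right)dx+\xi\tau\int_0^1|\eta|^2d\rho .
\]
Thus $2E=\|\U\|^2$. The stress of $\U$ is $S=\kappa p+\delta_1\chi v_x$. Define
\begin{gather*}
\DD=\left\{\U\in\HH\ \middle|\ v,S\in H^1(0,L),\ \eta\in H^1(0,1),\ v(0)=0,\ \eta(0)=v(L)\right\},\\
\Am\U=\left(v_x,\,S_x,\,-\tau^{-1}\eta_\rho\right),\qquad \Gamma\U=\kappa_3^{-1}S(L)+\delta_3v(L)+\delta_2\eta(1).
\end{gather*}
With the graph norm of $\Am$, the space $\DD$ is complete and $\Gamma$ is bounded on it. Let $\A$ be the restriction of $\Am$ to $D(\A)=\ker\Gamma$. System \eqref{sys} becomes
\begin{equation}\label{abs}
\U'=\Am\U,\qquad \Gamma\U=h,\qquad \U(0)=\U_0 .
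\end{equation}
A solution is \emph{classical} if it lies in $C^1([0,T];\HH)\cap C([0,T];\DD)$.

\begin{Proposition}
Assume {\rm(H)}. Then $\A$ generates a contraction semigroup and $0\in\rho(\A)$. Classical solutions of \eqref{abs} satisfy
\begin{equation}\label{apriori}
\|\U(t)\|^2\le\|\U_0\|^2+C\|h\|_{L^2(0,t)}^2,
\end{equation}
and the solution map extends uniquely to a bounded map from $\HH\times L^2(0,T)$ to $C([0,T];\HH)$.
\end{Proposition}

\begin{proof}
For $\U\in\DD$, integration by parts gives
\begin{multline*}
\Re\langle\Am\U,\U\rangle=-\delta_1\int_\alpha^\beta|v_x|^2dx+\kappa_3\Re\big(\Gamma\U\,\overline{v(L)}\big)\\
-\Big[\big(\kappa_3\delta_3-\tfrac\xi2\big)|v(L)|^2+\kappa_3\delta_2\Re\big(\eta(1)\overline{v(L)}\big)+\tfrac\xi2|\eta(1)|^2\Big].
\end{multline*}
By (H) the form in brackets is positive definite. Hence
\begin{equation}\label{diss}
\Re\langle\Am\U,\U\rangle+\delta_1\int_\alpha^\beta|v_x|^2dx+c\left(|v(L)|^2+|\eta(1)|^2\right)\le C|\Gamma\U|^2 .
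\end{equation}
This proves \eqref{apriori} and the dissipativity of $\A$. The equation $\A\U=\F$ is solved uniquely and boundedly by finding in turn $v$, $\eta$, $S(L)$, $S$ and $p$. So Theorem \ref{A-LP} applies. Finally, $\W=(\kappa_3/\kappa,0,0)\in\DD$ has $\Gamma\W=1$. For $\U_0\in D(\A)$ and $h\in C_c^\infty(0,T)$, Duhamel's formula for $\U-h\W$ gives a classical solution. Such data are dense, and \eqref{apriori} gives the extension.
\end{proof}

\subsection{The Cauchy problem in the space variable}

Let $\lambda\ne-\sigma$, so that $m(x)=\kappa(x)+\delta_1\lambda\chi(x)$ does not vanish. For $\F=(f_1,f_2,f_3)\in\HH$, the equation $(\lambda-\Am)\U=\F$ is equivalent to $v(0)=0$ and
\begin{equation}\label{ode}
\begin{gathered}
v_x=\frac{\lambda S-\kappa f_1}{m},\qquad S_x=\lambda v-f_2,\qquad p=\frac{S+\delta_1\chi f_1}{m},\\
\eta(\rho)=e^{-\lambda\tau\rho}v(L)+\tau\int_0^\rho e^{-\lambda\tau(\rho-u)}f_3(u)\,du .
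\end{gathered}
\end{equation}
Put $z=(\kappa_2+\delta_1\lambda)^{1/2}$, with the principal root, and $k=\lambda/z$. For $\F=0$, the pair $(v,S)$ is carried over a length $d$ of the layer by the matrix
\begin{equation}\label{transfer}
\mathcal T_d=\begin{pmatrix}\cosh kd& z^{-1}\sinh kd\\ z\sinh kd&\cosh kd\end{pmatrix}.
\end{equation}
This matrix is even in $z$, so it is holomorphic in $\lambda\neq-\sigma$. In the elastic pieces the same formula holds with $c_1$ or $c_3$ in place of $z$. If $\omega$ is real, $|\omega|\to\infty$ and $|\lambda-i\omega|\le1$, then
\begin{equation}\label{zk}
z=(i\delta_1\omega)^{1/2}\left(1+O(|\omega|^{-1})\right),\qquad \ell\Re k=b|\omega|^{1/2}+O(|\omega|^{-1/2}).
\end{equation}
Let $R(\lambda)\F\in\DD$ be the solution of \eqref{ode} with $v(0)=S(0)=0$. Let $\Upsilon_\lambda\in\DD$ be the solution with $\F=0$, $v(0)=0$, $S(0)=1$, and put $\Delta(\lambda)=\Gamma\Upsilon_\lambda$.

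\begin{lemma}\label{L-R}
Assume {\rm(H)} and let $t_0=\alpha/c_1+(L-\beta)/c_3+\tau$. The map $R$ is holomorphic from $\C\setminus\{-\sigma\}$ to $\mathcal L(\HH,\DD)$, and
\begin{equation}\label{Rbound}
\|R(\lambda)\|_{\mathcal L(\HH,\DD)}\le C\left(|z|+|z|^{-1}\right)^5\exp\left(t_0|\Re\lambda|+\ell|\Re k|\right).
\end{equation}
In $\C\setminus\{-\sigma\}$ the spectrum of $\A$ is the discrete set of zeros of $\Delta$. Moreover, $i\R\subset\rho(\A)$.
\end{lemma}

\begin{proof}
The transfer matrix between two points of $[0,L]$ is a product of at most three matrices \eqref{transfer}. Its norm is at most $C(|z|+|z|^{-1})\exp((t_0-\tau)|\Re\lambda|+\ell|\Re k|)$. We apply variation of constants to \eqref{ode}, and use $|m|^{-1}\le C(1+|z|^{-2})$, $|\lambda|\le C(1+|z|^2)$ and $\Am R=\lambda R-I$. This gives the holomorphy and \eqref{Rbound}.

If $\Delta(\lambda)\ne0$, then $(\lambda-\A)^{-1}\F=R(\lambda)\F-\Delta(\lambda)^{-1}(\Gamma R(\lambda)\F)\Upsilon_\lambda$. If $\Delta(\lambda)=0$, then $\Upsilon_\lambda$ is an eigenvector of $\A$. For $\lambda\in i\R$, such an eigenvector would have $v(L)=\eta(1)=0$ by \eqref{diss}. Then $S(L)=0$, so $(v,S)\equiv0$, contrary to $S(0)=1$. Thus the holomorphic function $\Delta$ has no zero on $i\R$, and its zeros are isolated.
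\end{proof}

\subsection{Trapped modes}

Let $\Pi_0(p,v,\eta)=(\chi_{(0,\alpha)}p,\chi_{(0,\alpha)}v,0)$. For $n\in\mathbb Z$, put
\[
\omega_n=\frac{n\pi c_1}{\alpha},\qquad
\Psi_n=\frac{\chi_{(0,\alpha)}}{\sqrt\alpha}\left(\frac1{c_1}\cos\frac{n\pi x}\alpha,\ i\sin\frac{n\pi x}\alpha,\ 0\right).
\]
The map
\begin{equation}\label{unfold}
(p,v,0)\longmapsto 2^{-1/2}\big(c_1p(|x|)+\sgn(x)\,v(|x|)\big)
\end{equation}
is unitary from $\ran\Pi_0$ onto $L^2(-\alpha,\alpha)$. It sends $\Psi_n$ to $(2\alpha)^{-1/2}e^{i\omega_nx/c_1}$. Hence $(\Psi_n)$ is an orthonormal basis of $\ran\Pi_0$.

\begin{lemma}\label{L-modes}
Assume {\rm(H)}. There is $N_0$ such that, for $|n|\ge N_0$, the operator $\A$ has an eigenvalue
\begin{equation}\label{eig}
\lambda_n=i\omega_n-a\,(1-i\sgn n)\,|\omega_n|^{-1/2}+O(|n|^{-3/2})
\end{equation}
with an eigenvector $\Phi_n=(p_n,v_n,\eta_n)$, of stress $S_n$, that satisfies
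\begin{equation}\label{layer}
|S_n(x)|+|\omega_n|^{1/2}|v_n(x)|\le C\exp\left(-b|\omega_n|^{1/2}\,\frac{x-\alpha}\ell\right),\qquad \alpha\le x\le\beta .
\end{equation}
Moreover, for $N\ge N_0$ and every square summable sequence $(d_n)$,
\begin{equation}\label{close}
\Big\|\sum_{|n|\ge N}d_n(\Phi_n-\Psi_n)\Big\|\le CN^{-1/4}\Big(\sum_{|n|\ge N}|d_n|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We find the eigenvalues. Solve \eqref{ode} with $\F=0$ backwards from
\[
v(L)=1,\qquad S(L)=-\kappa_3\left(\delta_3+\delta_2e^{-\lambda\tau}\right).
\]
On $[\beta,L]$, the functions $v,S$ and their $\lambda$-derivatives are bounded for $|\Re\lambda|\le1$. For $\lambda\in i\R$, the quantity $\Re(S\bar v)$ is constant on $[\beta,L]$, so $|S(\beta)||v(\beta)|\ge\kappa_3(\delta_3-|\delta_2|)>0$. Therefore $|v(\beta)|\ge c$ in a strip $|\Re\lambda|\le r_0$, with $0<r_0\le1$. In the layer,
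\begin{equation}\label{Bpm}
v=B_+e^{k(\beta-x)}+B_-e^{-k(\beta-x)},\qquad S=-z\left(B_+e^{k(\beta-x)}-B_-e^{-k(\beta-x)}\right),
\end{equation}
where $2B_\pm=v(\beta)\mp S(\beta)/z$. On the disc $|\lambda-i\omega_n|\le r_0$ with $|n|$ large, we have $c\le|B_\pm|\le C$. By \eqref{zk}, uniformly on this disc,
\[
\frac{v(\alpha)}{S(\alpha)}=-(i\delta_1\omega_n)^{-1/2}+O(|n|^{-3/2}).
\]
The condition $v(0)=0$ holds if $\tanh(\alpha\lambda/c_1)=c_1v(\alpha)/S(\alpha)$, and so it holds if
\[
\lambda-i\omega_n=\frac{c_1}{\alpha}\operatorname{artanh}\frac{c_1v(\alpha)}{S(\alpha)} .
\]
The right side is holomorphic and uniformly $o(1)$ on the disc. By Rouch\'e's theorem there is a solution $\lambda_n$, and it satisfies \eqref{eig}.

\smallskip\noindent
\textbf{Step 2.} We estimate the eigenvectors. Normalize them so that, on $(0,\alpha)$,
\[
(p_n,v_n)=\alpha^{-1/2}\left(c_1^{-1}\cosh(\lambda_nx/c_1),\ \sinh(\lambda_nx/c_1)\right).
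\]
Then $S_n(\alpha)=O(1)$. So the solution of Step 1 is multiplied by a factor $O(|\omega_n|^{-1/2}e^{-b|\omega_n|^{1/2}})$, and \eqref{Bpm} gives \eqref{layer}. In the layer $p_n=S_n/z^2$, while $\eta_n$ and the components on $(\beta,L)$ are $O(e^{-b|\omega_n|^{1/2}})$. Thus $\|(I-\Pi_0)\Phi_n\|^2=O(|n|^{-3/2})$. By the Cauchy-Schwarz inequality, the $(I-\Pi_0)$ part of the sum obeys \eqref{close}.

For the $\Pi_0$ part we use the argument of Duffin and Eachus \cite{DE}. The map \eqref{unfold} sends $\Pi_0\Phi_n-\Psi_n$ to
\[
(2\alpha)^{-1/2}e^{i\omega_nx/c_1}\sum_{j\ge1}\frac{(x/c_1)^j(\lambda_n-i\omega_n)^j}{j!}.
\]
Parseval's identity, applied for each $j$, bounds this part by $(e^{CN^{-1/2}}-1)(\sum|d_n|^2)^{1/2}$.
\end{proof}

We enlarge $N_0$ so that the $\lambda_n$ are distinct, $-1\le\Re\lambda_n<0$, $|\Im\lambda_n|>1$ and $|\omega_n|^{-1/2}<\ell$.

\section{Lower bounds for an arbitrary action beyond the layer}\label{S3}

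The solutions considered in this section are only required to satisfy the equation on $(0,\beta)$.

\begin{defi}
A \emph{motion} on a time interval $I=[0,T]$ or $I=[0,\infty)$ is a function $U\in C(I;H^1(0,\beta))\cap C^1(I;L^2(0,\beta))$ such that $U(0,t)=0$ and
\[
U_{tt}-(\kappa U_x)_x-\delta_1(\chi U_x)_{xt}=0
\]
in the sense of distributions in the interior of $(0,\beta)\times I$. Its energy is
\[
E_\beta(t)=\frac12\int_0^\beta\left(|U_t|^2+\kappa|U_x|^2\right)dx .
\]
\end{defi}

Every solution of \eqref{abs} restricts to a motion with $E_\beta\le E$. So does every solution, continuous in the energy space, produced by any other feedback or force acting in $[\beta,L]$. For $T>0$ and $M\ge0$ we set
\begin{equation}\label{G}
s=\max\left\{\frac{aT}2,\ \frac{\log(1+M)}b\right\},\qquad G_1=s^{-2}e^{-aT/s},\qquad G_2=\sigma^{-1}e^{-\sigma T},
\end{equation}
and $G=\max\{G_1,G_2\}$. Note that $e^{-2}s^{-2}\le G_1\le s^{-2}$. We shall prove two theorems.

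\begin{Theorem}\label{T-lower}
Assume {\rm(H)}, and let $K>0$ and $0<\eps<1$. There is $T_*$ with the following property. For all $T\ge T_*$ and $M\ge0$ there is a real datum $\U_0\in D(\A)$ with $\|\A\U_0\|=1$, with $U_0,U_1$ supported in $[0,\beta)$ and $f_0=0$, such that every motion on $[0,T]$ starting from $(U_0,U_1)$ satisfies
\[
\max_{[0,T]}E_\beta\le K(1+M)^2\quad\Longrightarrow\quad 2E_\beta(T)\ge(1-\eps)\,G^2 .
\]
\end{Theorem}

\begin{Theorem}\label{T-barrier}
Let $r(t)>0$ satisfy $t^4r(t)\to0$ as $t\to\infty$. There is a real $U_1\in H^1_0(0,\alpha)$, extended by zero, such that every motion on $[0,\infty)$ starting from $(0,U_1)$ satisfies
\[
\limsup_{t\to\infty}\frac{E_\beta(t)}{r(t)}=+\infty .
\]
\end{Theorem}

The datum $(0,U_1,0)$ belongs to $D(\A)$. Theorem \ref{T-barrier} does not involve $\delta_2,\delta_3,\xi$, so we may assume (H) in its proof. Both theorems follow from two lemmas.

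\begin{lemma}\label{L-q}
Let $U$ be a motion, $\varphi\in H^1_0(0,\beta)$, $\lambda\in\C$ and $m=\kappa+\delta_1\lambda\chi$. Then
\[
q(t)=\int_0^\beta\left(U_t\varphi+\delta_1\chi U_x\varphi'+\lambda U\varphi\right)dx
\]
is of class $C^1$, and
\begin{equation}\label{qeq}
q'-\lambda q=-\int_0^\beta\left(mU_x\varphi'+\lambda^2U\varphi\right)dx .
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(0,\beta)$, the equation gives $\frac d{dt}\int(U_t\varphi+\delta_1\chi U_x\varphi')=-\int\kappa U_x\varphi'$, and the right side is continuous in $t$. The integrated form of this identity extends to $\varphi\in H_0^1(0,\beta)$ by density. Formula \eqref{qeq} follows.
\end{proof}

For $|n|\ge N_0$, let $\vartheta_n(x)=\min\{1,|\omega_n|^{1/2}(\beta-x)\}$. Let $q_n$ be the function of Lemma \ref{L-q} for $\varphi=\vartheta_nv_n$ and $\lambda=\lambda_n$. The product $\langle\U(t),\Psi_n\rangle$ only involves $(U_x,U_t)$ on $(0,\alpha)$, so it is defined for every motion.

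\begin{lemma}\label{L-shield}
Assume {\rm(H)}. Every motion on $[0,T]$ satisfies
\begin{gather}
\left|q_n(t)+\langle\U(t),\Psi_n\rangle\right|\le C|n|^{-1/4}E_\beta(t)^{1/2},\label{q1}\\
\left|q_n(T)-e^{\lambda_nT}q_n(0)\right|\le C|\omega_n|^{3/2}e^{-b|\omega_n|^{1/2}}\max_{[0,T]}E_\beta^{1/2},\label{q2}
\end{gather}
where $C$ is independent of $n$, $T$ and the motion.
\end{lemma}

\begin{proof}
By \eqref{layer}, we have $|S_n|+|\omega_n|^{1/2}|v_n|\le Ce^{-b|\omega_n|^{1/2}}$ on the support of $\vartheta_n'$. Also $\|\vartheta_n'\|_{L^1}=1$, $\|\vartheta_n'\|_{L^2}=|\omega_n|^{1/4}$ and $\|U\|_{L^\infty}\le CE_\beta^{1/2}$.

We use $\lambda_nv_n=S_n'$ in the last term of $q_n$ and integrate by parts. Since $S_n=\kappa p_n+\delta_1\chi v_n'$, this gives
\[
q_n=\int_0^\beta\vartheta_n\left(U_tv_n-\kappa U_xp_n\right)dx+\int_0^\beta\vartheta_n'\left(\delta_1U_xv_n-US_n\right)dx .
\]
The strain of $\Psi_n$ is real and its velocity is imaginary. So the first integral becomes $-\langle\U,\Psi_n\rangle$ when $\Phi_n$ is replaced by $\Psi_n$. The second is at most $Ce^{-b|\omega_n|^{1/2}}E_\beta^{1/2}$. Now \eqref{q1} follows from \eqref{close}.

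Next, $mv_n'=\lambda_nS_n$, so $(mv_n')'=\lambda_n^2v_n$. As $\vartheta_nU\in H_0^1(0,\beta)$, we get
\[
\int_0^\beta\left(mv_n'(\vartheta_nU)_x+\lambda_n^2v_n\vartheta_nU\right)dx=0.
\]
Adding this to \eqref{qeq} yields
\[
q_n'-\lambda_nq_n=\int_0^\beta\vartheta_n'\left(\lambda_nS_nU-mv_nU_x\right)dx .
\]
The right side is at most $C|\omega_n|e^{-b|\omega_n|^{1/2}}E_\beta^{1/2}$ in modulus. Since $\int_0^\infty|e^{\lambda_nt}|\,dt\le C|\omega_n|^{1/2}$, we obtain \eqref{q2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-lower}]
We construct one datum for $G_1$ and one for $G_2$. The theorem follows by taking the one that corresponds to the larger number.

\smallskip\noindent
\textbf{Step 1.} We obtain $G_1$. For $n\ge N_0$, put $s_n=\omega_n^{1/2}$ and $\mathbf q_n=(q_n,q_{-n})\in\C^2$. Take
\begin{equation}\label{datum}
U_0=0,\qquad U_1=\omega_n^{-1}\sqrt{2/\alpha}\,\sin(n\pi x/\alpha)\,\chi_{(0,\alpha)},\qquad f_0=0 .
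\end{equation}
Then $\U_0=(\Psi_n-\Psi_{-n})/(i\sqrt2\,\omega_n)$ has zero stress, belongs to $D(\A)$ and satisfies $\|\A\U_0\|=1$. By \eqref{q1} and Bessel's inequality, as $n\to\infty$,
\begin{equation}\label{qq}
|\mathbf q_n(0)|=(1+o(1))\,s_n^{-2},\qquad |\mathbf q_n(T)|\le(1+o(1))\sqrt{2E_\beta(T)} .
\end{equation}
Choose the smallest $n$ with $s_n\ge s+\sqrt s$. Since $s\ge aT/2$, we have $s_n/s\to1$ and, by \eqref{eig}, $T\Re\lambda_{\pm n}=-aT/s+o(1)$. These limits hold as $T\to\infty$, uniformly in $M$. Since $1+M\le e^{bs}$, the right side of \eqref{q2} is at most $C\sqrt K\,s_n^3e^{-b\sqrt s}=o(G_1)$. Thus \eqref{q2} and \eqref{qq} give $\sqrt{2E_\beta(T)}\ge(1-o(1))G_1$.

\smallskip\noindent
\textbf{Step 2.} We obtain $G_2$. Fix $T$ and $M$. Choose real $\varphi_j\in C_c^\infty(\alpha,\beta)$ with $\|\varphi_j'\|_{L^2}=1$ and $\|\varphi_j\|_{L^2}\to0$. Take
\[
U_0=\frac{\varphi_j}{\sigma\sqrt{\kappa_2}},\qquad U_1=-\frac{\varphi_j}{\sqrt{\kappa_2}},\qquad f_0=0 .
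\]
Again the stress is zero, $\U_0\in D(\A)$ and $\|\A\U_0\|=1$. Apply Lemma \ref{L-q} with $\varphi=\varphi_j$ and $\lambda=-\sigma$. Then $m=0$ in the layer, so $q'+\sigma q=-\sigma^2\int U\varphi_j$. As $j\to\infty$, uniformly over the motions with $\max E_\beta\le K(1+M)^2$, we get
\[
q(0)=\frac{\delta_1}{\sigma\sqrt{\kappa_2}}+o(1),\quad q(T)=e^{-\sigma T}q(0)+o(1),\quad |q(T)|\le\frac{\delta_1}{\sqrt{\kappa_2}}\sqrt{2E_\beta(T)}+o(1).
\]
Hence $\sqrt{2E_\beta(T)}\ge G_2-o(1)$, and we take $j$ large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-barrier}]
Replacing $r(t)$ by $\max\{r(t),t^{-5}\}$, we may assume $r(t)\ge t^{-5}$. With $U_0=0$, consider the bounded linear maps $U_1\mapsto r(s_n)^{-1/2}\mathbf q_n(0)$ on the real space $H_0^1(0,\alpha)$. By \eqref{datum} and \eqref{qq}, their norms are at least $c\,s_n^{-2}r(s_n)^{-1/2}$ for large $n$, and so they tend to infinity. The uniform boundedness principle gives a $U_1$ for which $r(s_n)^{-1/2}|\mathbf q_n(0)|$ is unbounded.

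Suppose that a motion starting from $(0,U_1)$ has $E_\beta(t)=O(r(t))$ as $t\to\infty$. Then $E_\beta$ is bounded. Apply Lemma \ref{L-shield} with $T=s_n$. Since $|e^{\lambda_{\pm n}s_n}|\to e^{-a}$, we find
\[
|\mathbf q_n(0)|=O\big(r(s_n)^{1/2}+s_n^3e^{-bs_n}\big)=O\big(r(s_n)^{1/2}\big),
\]
which is a contradiction.
\end{proof}

\begin{Remark}
Take $K=1$ and $1+M=e^{\gamma T}$ in Theorem \ref{T-lower}. For large $T$, a motion from that datum can have $E_\beta(T)<8(1-\eps)(eaT)^{-4}$ only if its energy has exceeded $e^{2\gamma T}$ at an earlier time.
\end{Remark}

\section{Exact energy decay under a control of prescribed size}\label{S4}

We now show that Theorem \ref{T-lower} is sharp for every budget.

\begin{Theorem}\label{T-main}
Assume {\rm(H)}, and let $\mathcal E$, $a$, $\sigma$, $s$ be given by \eqref{value}, \eqref{const} and \eqref{G}. Then
\[
\lim_{T\to\infty}\ \sup_{M\ge0}\left|\frac{2\,\mathcal E(T,M)}{\max\left\{s^{-4}e^{-2aT/s},\ \sigma^{-2}e^{-2\sigma T}\right\}}-1\right|=0 .
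\]
\end{Theorem}

This statement is equivalent to \eqref{regimes}. The upper bound needs three lemmas. The first isolates the trapped modes, the second isolates the spectrum near $-\sigma$, and the third constructs the control. We fix $\eps\in(0,\frac12)$. From now on constants may depend on $\eps$, but not on $T$, $M$ or the parameter $\Omega$ introduced below.

\subsection{Two invariant subspaces}

Define a bounded symmetric bilinear form on $\HH$ by
\[
B(\U,\tilde\U)=\int_0^L(\kappa p\tilde p-v\tilde v)\,dx+\kappa_3\delta_2\tau\int_0^1\eta(\rho)\tilde\eta(1-\rho)\,d\rho .
\]
For $\U,\tilde\U\in D(\A)$, integration by parts gives
\begin{multline*}
B(\A\U,\tilde\U)=\int_0^L\left(\kappa v_x\tilde p+\kappa p\tilde v_x+\delta_1\chi v_x\tilde v_x\right)dx+\kappa_3\delta_3v(L)\tilde v(L)\\
+\kappa_3\delta_2\Big[\eta(1)\tilde\eta(0)-\int_0^1\eta'(\rho)\tilde\eta(1-\rho)\,d\rho\Big].
\end{multline*}
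One more integration by parts shows that the bracket is symmetric in $\eta,\tilde\eta$. Hence
\begin{equation}\label{sym}
B(\A\U,\tilde\U)=B(\U,\A\tilde\U).
\end{equation}

\begin{lemma}\label{L-P}
Assume {\rm(H)}. If $N$ is large enough, then
\[
P\U=\sum_{|n|\ge N}\pi_n(\U)\Phi_n,\qquad \pi_n(\U)=\frac{B(\U,\Phi_n)}{B(\Phi_n,\Phi_n)},
\]
defines a bounded projection that commutes with $e^{t\A}$. For every bounded sequence $(d_n)$,
\begin{equation}\label{mult}
\Big\|\sum_{|n|\ge N}d_n\pi_n(\U)\Phi_n-\sum_{|n|\ge N}d_n\langle\U,\Psi_n\rangle\Psi_n\Big\|\le\eps\,\|\U\|\sup_n|d_n| .
\end{equation}
Moreover, there is $\mu>0$ such that $\|e^{t\A}\U\|\le Ce^{-\mu t}\|\U\|$ for $\U\in\ker P$ and $t\ge0$.
\end{lemma}

\begin{proof}
We have $B(\U,\Psi_n)=\langle\U,\Psi_n\rangle$. So \eqref{close} gives $B(\Phi_n,\Phi_n)=1+O(|n|^{-1/4})$ and, by duality,
\[
\sum_{|n|\ge N}\left|\pi_n(\U)-\langle\U,\Psi_n\rangle\right|^2\le CN^{-1/2}\|\U\|^2 .
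\]
Together with \eqref{close}, this proves \eqref{mult} for large $N$, and shows that $P$ is bounded. By \eqref{sym}, we have $\pi_n(\A\U)=\lambda_n\pi_n(\U)$. Hence $\pi_n(\Phi_{n'})=0$ for $n'\ne n$, and $\pi_n(e^{t\A}\U)=e^{\lambda_nt}\pi_n(\U)$. Thus $P$ is a projection commuting with the semigroup.

We apply Theorem \ref{A-HP} in $\ker P$. By Lemma \ref{L-R}, it suffices to rule out unit vectors $\U_j\in D(\A)\cap\ker P$ and real $\nu_j$ with
\[
|\nu_j|\to\infty,\qquad (i\nu_j-\A)\U_j=\F_j\to0 .
\]
We omit the index $j$ on the components. By \eqref{diss}, $v_x\to0$ in $L^2(\alpha,\beta)$ and $v(L),\eta(1)\to0$, so $S(L)\to0$. The transfer matrices on $[\beta,L]$ are bounded for $\lambda\in i\R$. Thus \eqref{ode} gives $\eta\to0$, and $(v,S)\to0$ uniformly on $[\beta,L]$. It follows that $v$ and $p=(v_x+f_1)/(i\nu_j)$ tend to $0$ in $L^2(\alpha,\beta)$. Therefore $(I-\Pi_0)\U_j\to0$.

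Next, $\A^{-1}\U_j=(\U_j+\A^{-1}\F_j)/(i\nu_j)\to0$. As $\A^{-1}$ is bounded and injective, $\U_j\to0$ weakly. So $\sum_{|n|<N}|\langle\U_j,\Psi_n\rangle|^2\to0$. Finally, \eqref{mult} with $d_n=1$ gives $\sum_{|n|\ge N}|\langle\U_j,\Psi_n\rangle|^2\le\eps^2$. Hence $\limsup\|\U_j\|\le\eps<1$, which is a contradiction.
\end{proof}

We fix such an $N$, so large that in addition
\begin{equation}\label{relam}
\Re\lambda_n\le-(1-\eps)\,a\,|\lambda_n|^{-1/2}\qquad\text{for }|n|\ge N .
\end{equation}
Let $\Pi_1(p,v,\eta)=(\chi p,0,0)$. The ranges of $\Pi_0$ and $\Pi_1$ are orthogonal. The next proof uses the idea of a spectral point of positive type, as in Langer, Markus and Matsaev \cite{LMM}.

\begin{lemma}\label{L-Q}
Assume {\rm(H)}. There is $r\in(0,1)$ such that the circle $|\lambda+\sigma|=r$ lies in $\rho(\A)$ and its Riesz projection $Q$ satisfies
\begin{gather}
\|(I-\Pi_1)\V\|\le\eps\|\V\|,\qquad \V\in\ran Q,\label{Q1}\\
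\|e^{t\A}\A^{-1}Q\W\|\le\sigma^{-1}e^{-\sigma t}\left(\|\Pi_1\W\|+\eps\|\W\|\right),\qquad \W\in\HH,\ t\ge0 .\label{Q2}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{L-R}, the circle lies in $\rho(\A)$ for all but countably many $r$. We let $r\to0$ through such values. The constants in this proof are independent of $r$.

\smallskip\noindent
\textbf{Step 1.} We show that $(I-\Pi_1)\U_j\to0$ whenever $\U_j\in D(\A)$ are unit vectors with $(\A+\sigma)\U_j\to0$. In $L^2(\alpha,\beta)$ we have
\[
S=\delta_1(v_x+\sigma p)\to0,\qquad S_x+\sigma v\to0 .
\]
So $v\to0$ in distributions on $(\alpha,\beta)$, and $v$ is bounded in $H^1(\alpha,\beta)$. By compactness, $v\to0$ uniformly on $[\alpha,\beta]$, and then $S\to0$ in $H^1(\alpha,\beta)$. In particular $(v,S)\to0$ at $\alpha$ and at $\beta$. Outside the layer, \eqref{ode} remains valid for $\lambda=-\sigma$. It shows that $(v,S)\to0$ uniformly on both elastic pieces and that $\eta\to0$.

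\smallskip\noindent
\textbf{Step 2.} We prove \eqref{Q1}. The form $[\U,\V]=B(\U,\overline\V)$ is bounded and Hermitian. The operator $\A$ has real coefficients, so by \eqref{sym} it is symmetric for this form. Also
\begin{equation}\label{split}
[\U,\V]=\langle\Pi_1\U,\Pi_1\V\rangle+[(I-\Pi_1)\U,(I-\Pi_1)\V].
\end{equation}
By Step 1, there is $r_1>0$ such that $[\U,\U]\ge\frac12\|\U\|^2$ whenever $\|(\A+\sigma)\U\|\le2r_1\|\U\|$. Let $|\lambda+\sigma|\le r_1$ and $\U\in D(\A)$. Either $\|(\lambda-\A)\U\|\ge r_1\|\U\|\ge|\Im\lambda|\,\|\U\|$, or this positivity applies and
\[
\tfrac12|\Im\lambda|\,\|\U\|^2\le\left|\Im[(\lambda-\A)\U,\U]\right|\le C\|(\lambda-\A)\U\|\,\|\U\| .
\]
Thus $|\Im\lambda|\,\|(\lambda-\A)^{-1}\|\le C$ on the circle, if $r\le r_1$.

Let $\mathcal K$ be the restriction of $\A+\sigma$ to $\ran Q$. On the circle, $|(\lambda+\sigma)^2-r^2|=2r|\Im\lambda|$. So Theorem \ref{A-Riesz} gives $\|\mathcal K^2-r^2\|\le Cr^2$. We also have $\|(ir-\mathcal K)^{-1}\|\le C/r$ and
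\[
\mathcal K+ir=-(ir-\mathcal K)^{-1}(\mathcal K^2+r^2).
\]
Hence $\|\mathcal K\|\le Cr$. By Step 1, $\|(I-\Pi_1)\V\|\le o(1)\|\V\|$ uniformly on $\ran Q$ as $r\to0$. This gives \eqref{Q1}.

\smallskip\noindent
\textbf{Step 3.} We show that $\A$ has no spectrum in $(-\sigma,-\sigma+r)$ if $r$ is small. Write $\Delta=(y_1,y_2)\,\mathcal T_\ell\,(w_1,w_2)^\top$. Here $w$ is the value of $(v,S)$ at $\alpha$ for $\Upsilon_\lambda$. The row $y$ is $(\delta_3+\delta_2e^{-\lambda\tau},\kappa_3^{-1})$ times the transfer matrix from $\beta$ to $L$. Both vectors are entire in $\lambda=z^2/\delta_1-\sigma$ and never zero. By \eqref{transfer},
\[
2z\Delta=e^{k\ell}\Theta(z)-e^{-k\ell}\Theta(-z),\qquad \Theta(z)=(y_1+zy_2)(zw_1+w_2).
\]
The even and odd parts of each factor of $\Theta$ cannot both vanish identically. So $\Theta$ is a nonzero entire function, and $|\Theta(z)/\Theta(-z)|\to1$ as $z\to0$. On the other hand, $k\to-\infty$ as $z\to0^+$. Thus $\Delta\ne0$ for small $z>0$.

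\smallskip\noindent
\textbf{Step 4.} We prove \eqref{Q2}. By Step 2 and \eqref{split}, $[\V,\V]=(1+o(1))\|\V\|^2$ on $\ran Q$. So $[\cdot,\cdot]$ is a Hilbert inner product on $\ran Q$, for which $\A$ is bounded and self-adjoint. By Step 3, its spectrum there lies in $(-\infty,-\sigma]$. The spectral theorem gives, uniformly in $t\geq0$,
\[
\|e^{t\A}\A^{-1}\V\|\le(1+o(1))\,\sigma^{-1}e^{-\sigma t}\|\V\|,\qquad\V\in\ran Q .
\]
The circle is symmetric about the real axis, so $Q$ is symmetric for $[\cdot,\cdot]$. For $\V=Q\W$, \eqref{split} and Step 2 yield
\[
(1-o(1))\|\V\|^2\le[\V,\V]=[\W,\V]\le\|\Pi_1\W\|\,\|\V\|+o(1)\|\W\|\,\|\V\| .
\]
The last two estimates give \eqref{Q2} for small $r$.
\end{proof}

Since $|\Im\lambda_n|>1>r$, we have $Q\Phi_n=0$. As $P$ commutes with the resolvent, it follows that $PQ=QP=0$.

\subsection{Construction of the control}

Let $t_1=t_0+2$. Fix two real functions $\psi,\theta$ of Gevrey class $3/2$ (see Lemma \ref{A-Gev}). The first is supported in $[-1,1]$ and has $\psi(0)=1$. The second equals $0$ on $(-\infty,t_1]$ and $1$ on $[t_1+1,\infty)$. Fix also an even $g\in C_c^\infty(-1-\eps,1+\eps)$ with $0\le g\le1$ and $g=1$ on $[-1,1]$. For $\Omega\ge1$ and $T\geq 1$, put
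\[
J(u)=\frac{\psi(u)}{2\pi}\int_\R g(\nu/\Omega)e^{i\nu u}d\nu,\qquad
\Lambda=e^{T\A}-\int_{-1}^1J(u)\,e^{(T-u)\A}du .
\]
We have $J(u)=\psi(u)\,\Omega\,\check g(\Omega u)$, where $\check g$ is a Schwartz function. Also $|\psi(u)e^{-u\Re\lambda}-1|\le C|u|$ for $u\in\R$ and $|\Re\lambda|\le1$. Therefore, uniformly for $|\Re\lambda|\le1$,
\begin{equation}\label{kernel}
\int|uJ(u)|\,du\le\frac C\Omega,\qquad \int J(u)e^{-\lambda u}du=g\left(\frac{\Im\lambda}\Omega\right)+O(\Omega^{-1}).
\end{equation}
So $\Lambda$ is the free evolution with the frequencies below $\Omega$ filtered out. The next lemma realizes this filter by a boundary control.

\begin{lemma}\label{L-control}
Assume {\rm(H)}. There is $T_1$ such that, for all $T\ge T_1$, $\Omega\ge1$ and $\U_0\in D(\A)\cap\ker Q$, there is a control $h$ with
\begin{equation}\label{cost}
\|h\|_{L^2(0,T)}\le\exp\left(b\sqrt{(1+\eps)\Omega}+CT^{1/3}\log(T\Omega)\right)\|\U_0\|
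\end{equation}
for which the solution of \eqref{abs} satisfies
\begin{equation}\label{final}
\|\U(T)-\Lambda\U_0\|\le T^{-1}e^{-\sigma T}\|\U_0\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $j=\lceil T^{1/3}\rceil$ and $\Omega'=(1+\eps)\Omega$. By Theorem \ref{A-Riesz}, $\A+\sigma$ is boundedly invertible in $\ker Q$. Put $\V_0=(\A+\sigma)^{-j}\U_0$, so that $\|\V_0\|\le C^j\|\U_0\|$. Define
\[
X(t)=\int J(t-u)\,e^{u\A}\V_0\,du\quad(t>1),\qquad \F(t)=\theta'(t)X(t).
\]
The function $X$ is smooth with values in $D(\A)$, and $X'=\A X$. We extend $\theta X$ and $\F$ by zero to $t\le1$. Then $(\partial_t-\Am)(\theta X)=\F$.

\smallskip\noindent
\textbf{Step 1.} We define the trajectory. The entire function $\widehat\F(\lambda)=\int e^{-\lambda t}\F(t)\,dt$ equals
\[
\frac1{2\pi}\int_{t_1-1}^{t_1+2}\int_\R g(\nu/\Omega)e^{-i\nu u}\left(\int\theta'(t)\psi(t-u)e^{-(\lambda-i\nu)t}dt\right)e^{u\A}\V_0\,d\nu\,du .
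\]
The functions $\theta'\psi(\cdot-u)$ are supported in $[t_1,t_1+1]$ and satisfy Gevrey bounds uniformly in $u$. By Lemma \ref{A-Gev},
\begin{equation}\label{Fhat}
\|\widehat\F(\lambda)\|\le C\|\V_0\|\max\left\{e^{-t_1\Re\lambda},e^{-(t_1+1)\Re\lambda}\right\}\int_{-\Omega'}^{\Omega'}e^{-c|\lambda-i\nu|^{2/3}}d\nu .
\end{equation}
Set
\begin{equation}\label{Z}
Z(t)=\frac1{2\pi i}\int_{i\R}e^{\lambda t}(\lambda+\sigma)^jR(\lambda)\widehat\F(\lambda)\,d\lambda .
\end{equation}
We have $|k|=O(|\lambda|^{1/2})$ as $|\lambda|\to\infty$, and $\frac12<\frac23$. So \eqref{Rbound} and \eqref{Fhat} show that $Z\in C^\infty(\R;\DD)$. Fourier inversion gives $(\partial_t-\Am)Z=(\partial_t+\sigma)^j\F$.

For $t=0$ and fixed $j,\Omega$, the integrand in \eqref{Z} is holomorphic and $O(e^{-c'|\lambda|^{2/3}})$ in $\Re\lambda\ge0$, for some $c'>0$, because $t_1>t_0$. Closing the contour to the right gives $Z(0)=0$. Consequently
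\[
\U(t)=e^{t\A}\U_0-(\partial_t+\sigma)^j(\theta X)(t)+Z(t)
\]
is the classical solution of \eqref{abs} with $h=\Gamma Z$. For $T>t_1+1$ we have $\U(T)=\Lambda\U_0+Z(T)$.

\smallskip\noindent
\textbf{Step 2.} We prove \eqref{final}. For $t=T>t_0+t_1+1$ and fixed $j,\Omega$, the integrand in \eqref{Z} is $O(e^{-c'|\lambda|^{2/3}})$ as $|\lambda|\to\infty$ in $\Re\lambda\le0$. Its only singularity is $-\sigma$. So the line $i\R$ may be replaced by the circle $|\lambda+\sigma|=T^{-2/3}$.

On this circle $|z|=\sqrt{\delta_1}\,T^{-1/3}$ and $|k|\le CT^{1/3}$. Hence $\|R(\lambda)\|\le e^{CT^{1/3}}$ and $|e^{\lambda T}|\le e^{-\sigma T+T^{1/3}}$. By \eqref{Fhat}, we also have $\|\widehat\F(\lambda)\|\le C\|\V_0\|$ there, uniformly in $\Omega$. Thus
\[
\|Z(T)\|\le e^{-\sigma T}e^{CT^{1/3}}\left(CT^{-2/3}\right)^j\|\U_0\| .
\]
Since $j\ge T^{1/3}$, this gives \eqref{final} for large $T$.

\smallskip\noindent
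\textbf{Step 3.} We prove \eqref{cost}. By \eqref{zk}, \eqref{Rbound} and \eqref{Fhat}, the Fourier transform of $h$ at $\omega\in\R$ is bounded by
\[
C^j\|\U_0\|\int_{-\Omega'}^{\Omega'}(1+|\omega|)^{j+3}\,e^{b|\omega|^{1/2}-c|\omega-\nu|^{2/3}}d\nu .
\]
With $y=\omega-\nu$, the integrand is at most
\[
(1+\Omega')^{j+3}e^{b\sqrt{\Omega'}}\cdot(1+|y|)^{j+3}e^{b|y|^{1/2}-c|y|^{2/3}} .
\]
The $L^2(dy)$ norm of the second factor is at most $(Cj)^{Cj}$. Plancherel's theorem and Minkowski's inequality give $\|h\|_{L^2(\R)}\le(Cj\Omega)^{Cj}e^{b\sqrt{\Omega'}}\|\U_0\|$, which implies \eqref{cost}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T-main}]
If $\|\A\U_0\|\le1$ and $\|h\|_{L^2(0,T)}\le M$, then \eqref{apriori} gives $E(t)\le K(1+M)^2$ on $[0,T]$, with a fixed $K$. So Theorem \ref{T-lower} yields $2\mathcal E(T,M)\ge(1-o(1))G^2$, uniformly in $M$.

For the upper bound, let $\W=\A\U_0$ with $\|\W\|\le1$. Below, $o(\cdot)$ refers to $T\to\infty$ with $\eps$ fixed, and is uniform in $M$ and $\U_0$.

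\smallskip\noindent
\textbf{Step 1.} We choose the control. In \emph{Case 1}, where $\log(1+M)\le\gamma T$, we have $s=aT/2$. We take $h=0$, and we let $J=0$ and $\Lambda=e^{T\A}$.

In \emph{Case 2}, where $\log(1+M)>\gamma T$, we have $1+M=e^{bs}$ and $s>aT/2$. We take $\Omega=(1-\eps)^2s^2$, and let $h$ be the control of Lemma \ref{L-control} for the datum $(I-Q)\U_0$. This datum has norm at most $C$, and $(1-\eps)\sqrt{1+\eps}\le1-\eps/2$. So for large $T$,
\[
\|h\|_{L^2(0,T)}\le\exp\left((1-\eps/2)\,bs+Cs^{1/3}\log s\right)\le e^{bs}-1=M .
\]
In both cases, with $\V=(I-P-Q)\U_0\in D(\A)\cap\ker P$,
\begin{equation}\label{decomp}
\U(T)=\Lambda P\U_0+e^{T\A}\A^{-1}Q\W+\Lambda\V+o(G_2).
\end{equation}

\smallskip\noindent
\textbf{Step 2.} We show that $\Lambda\V=o(G_1)$. In Case 1, Lemma \ref{L-P} gives $\|\Lambda\V\|\le Ce^{-\mu T}=o(s^{-2})$. In Case 2, we apply that lemma to $\A\V$ as well. It gives $\|e^{(T-u)\A}\V-e^{T\A}\V\|\le C|u|e^{-\mu T}$ for $|u|\le1$. By \eqref{kernel} with $\lambda=0$, we get $\|\Lambda\V\|\le C\Omega^{-1}e^{-\mu T}=o(s^{-2})$.

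\smallskip\noindent
\textbf{Step 3.} We estimate the trapped modes. We have
\[
\Lambda P\U_0=\sum_{|n|\ge N}d_n\pi_n(\W)\Phi_n,\qquad d_n=\frac{e^{\lambda_nT}}{\lambda_n}\left(1-\int J(u)e^{-\lambda_nu}du\right).
\]
Put $x_n=|\lambda_n|^{1/2}/(1-\eps)$. By \eqref{relam},
\[
\left|e^{\lambda_nT}/\lambda_n\right|\le(1-\eps)^{-2}x_n^{-2}e^{-aT/x_n}.
\]
The function $x\mapsto x^{-2}e^{-aT/x}$ increases on $(0,aT/2]$ and decreases afterwards. In Case 1 this gives $|d_n|\le(1-\eps)^{-2}G_1$. In Case 2, the number $1-g(\Im\lambda_n/\Omega)$ lies in $[0,1]$, and it vanishes unless $x_n\ge s$. So \eqref{kernel} gives $|d_n|\le(1-\eps)^{-2}G_1+C\Omega^{-1}T^{-2}$. In both cases,
\begin{equation}\label{dn}
\sup_{|n|\ge N}|d_n|\le\left((1-\eps)^{-2}+o(1)\right)G_1 .
\end{equation}

\smallskip\noindent
\textbf{Step 4.} We conclude by orthogonality. Put
\[
\V_1=\sum_{|n|\ge N}d_n\langle\W,\Psi_n\rangle\Psi_n\in\ran\Pi_0,\qquad \V_2=\Pi_1e^{T\A}\A^{-1}Q\W\in\ran\Pi_1 .
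\]
By \eqref{dn} and \eqref{Q2},
\[
\|\V_1\|\le\left((1-\eps)^{-2}+o(1)\right)G\,\|\Pi_0\W\|,\qquad \|\V_2\|\le G\left(\|\Pi_1\W\|+\eps\right).
\]
These two vectors are orthogonal, and $\|\Pi_0\W\|^2+\|\Pi_1\W\|^2\le1$. Hence $\|\V_1+\V_2\|\le((1-\eps)^{-2}+\eps+o(1))G$.

Recall that $\eps<\frac12$. By \eqref{mult} and \eqref{dn}, the first term of \eqref{decomp} differs from $\V_1$ by at most $(4\eps+o(1))G$. By \eqref{Q1} and \eqref{Q2}, the second differs from $\V_2$ by at most $2\eps G$. With Step 2, we arrive at
\[
\sqrt{2E(T)}=\|\U(T)\|\le\left((1-\eps)^{-2}+7\eps+o(1)\right)G .
\]
We let $T\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{Remark}
The controls above are open-loop, and they depend linearly on $\U_0$. They lower the energy at the prescribed time $T$ only. By Theorem \ref{T-barrier}, no controls of any size give a better order than $t^{-4}$ at all large times, with a rate common to all data in $D(\A)$.
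\end{Remark}

\appendix
\section{Notions and theorems used}\label{App}

In this appendix $A$ is a linear operator in a complex Hilbert space.

\begin{Theorem}[Lumer and Phillips, see \cite{Pazy}]\label{A-LP}
If $A$ is dissipative and $0\in\rho(A)$, then $A$ generates a $C_0$-semigroup of contractions.
\end{Theorem}

\begin{Theorem}[Huang \cite{Huang}, Pr\"uss \cite{Pruss}]\label{A-HP}
Let $A$ generate a $C_0$-semigroup of contractions. This semigroup is exponentially stable if and only if $i\R\subset\rho(A)$ and $\sup_{\nu\in\R}\|(i\nu-A)^{-1}\|<\infty$.
\end{Theorem}

\begin{Theorem}[Riesz decomposition, see \cite{Kato}, Section III.6]\label{A-Riesz}
Let $A$ be closed and let $\mathcal C\subset\rho(A)$ be a circle. Then $Q=\frac1{2\pi i}\oint_{\mathcal C}(\lambda-A)^{-1}d\lambda$ is a bounded projection commuting with $A$, and $\ran Q\subset D(A)$. The spectra of the parts of $A$ in $\ran Q$ and $\ker Q$ are the parts of the spectrum of $A$ inside and outside $\mathcal C$. For every polynomial $f$,
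\[
f(A)Q=\frac1{2\pi i}\oint_{\mathcal C}f(\lambda)(\lambda-A)^{-1}d\lambda .
\]
\end{Theorem}

A function $f\in C^\infty(\R)$ is of \emph{Gevrey class $3/2$} if $\|f^{(n)}\|_\infty\le D^{n+1}(n!)^{3/2}$ for some $D$ and all $n\ge0$. This class is closed under products and contains cut-off functions (see \cite{Hor}, Sections 1.3 and 1.4).

\begin{lemma}\label{A-Gev}
If such an $f$ is supported in $[t_1,t_1+1]$, then for all $\lambda\in\C$
\[
\left|\int f(t)e^{-\lambda t}dt\right|\le C\max\left\{e^{-t_1\Re\lambda},e^{-(t_1+1)\Re\lambda}\right\}e^{-c|\lambda|^{2/3}},
\]
where $C,c>0$ depend only on $D$.
\end{lemma}

\begin{proof}
Integrating by parts $n$ times bounds the integral by the maximum times $D\,(Dn^{3/2}/|\lambda|)^n$. For $n=\lfloor(|\lambda|/(eD))^{2/3}\rfloor$, the last power is at most $e^{-n}$.
\end{proof}

\end{document}
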